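# Vector Quasi-Variational Inequalities: Necessary and Sufficient Conditions for Well-Posedness

Claude

*Autonomous unpublished manuscript*

*In a reflexive Banach space, we characterize the closed- and convex-valued constraint mappings for which every approximating sequence of a Weak Vector Quasi-Variational Inequality, or of its linearized form, has a subsequence converging to a solution, for all continuous, bounded and suitably coercive operators of class $(S)_+$. The same conditions characterize the equivalence of well-posedness and solvability, provided that there are at least two criteria and three affinely independent fixed points. In Hilbert spaces, one of the conditions can be replaced by a sharp bound on the condition number of a strongly monotone Lipschitz operator.*

**Keywords:** Vector quasi-variational inequality, well-posedness, approximating sequence, tangency, Mosco continuity, operator of class $(S)_+$

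## 1. Introduction

Tikhonov well-posedness for Vector Quasi-Variational Inequalities was introduced by M. B. Lignola and J. Morgan in [9], following the scalar study [8]. Their main result, [9, Proposition 3.5], concerns a compact convex set $K\subseteq\mathbb R^k$, a continuous operator $A$, and a closed, lower semicontinuous, convex-valued constraint mapping $S$. It states that the weak problem and its linearized (Minty) form are well-posed as soon as they are solvable.

Later papers treat more general problems: see, for example, [1], [3], [13], [17]. They characterize well-posedness through approximate solution sets or gap functions, and give sufficient conditions based on compactness and semicontinuity. For scalar problems in infinite dimensions, C. Kanzow and D. Steck [7, Proposition 2.7] showed that feasible weak limits of approximate solutions are solutions when the operator is bounded and pseudomonotone in the sense of Brezis and $S$ is weakly Mosco continuous. A different approach, which yields uniqueness, requires the Lipschitz constant of a moving set to be small compared with the inverse condition number of the operator [12], [15].

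The purpose of this paper is to determine exactly what has to be asked of $S$. We work in a reflexive space, with no compactness assumption on $K$, and with the *admissible* operators of Definition 2.5: continuous, bounded, of class $(S)_+$ and suitably coercive. In the setting of [9, Proposition 3.5], every continuous operator on $K$ has an admissible extension.

Theorem 3.1 gives conditions on $S$ alone that are necessary and sufficient for every approximating sequence, for every admissible operator, to have a subsequence converging to a solution. The conditions differ for the two forms of the problem. They are weaker than those of [9] even in $\mathbb R^2$, and they hold for natural mappings that are not weakly Mosco continuous. With at least two criteria and three affinely independent fixed points, they are also necessary for all solvable admissible problems to be well-posed.

Theorem 4.2 deals with Hilbert spaces when the condition on weakly convergent sequences is dropped and the others are kept. A geometric constant $\delta(S)$ is then the threshold for the inverse condition number of admissible strongly monotone Lipschitz operators. The borderline value is not decided. To our knowledge, both theorems are new also in the scalar case.

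Section 2 contains the notation and the tools, Section 3 the characterization and its consequences, and Section 4 the threshold.

## 2. Background and Preliminaries

Throughout, $E$ is a real reflexive Banach space, $K\subseteq E$ is nonempty, closed and convex, and $S$ is a set-valued mapping from $K$ to $K$ with nonempty closed convex values. The space $Z\ne\{0\}$ is a real Banach space ordered by a closed convex pointed cone $C$, and $e\in\operatorname{int}C$ is fixed. Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$.

For $A:E\to L(E,Z)$ we write $\langle Au,v\rangle_L=A(u)(v)$ and consider the following problems from [9]:

- $(WVQ)$: find $u\in S(u)$ such that $\langle Au,v-u\rangle_L\notin-\operatorname{int}C$ for all $v\in S(u)$;
- $(WVL)$: find $u\in S(u)$ such that $\langle Av,v-u\rangle_L\notin-\operatorname{int}C$ for all $v\in S(u)$;
- $(VQ)$ and $(VL)$: the same problems with $C\setminus\{0\}$ in place of $\operatorname{int}C$.

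Their solution sets are $WQ_0$, $WL_0$, $Q_0$ and $L_0$.

**Definition 2.1** ([9]). A sequence $(u_n)$ in $K$ is *approximating* for $(WVQ)$ if there are $\varepsilon_n\in C$ with $\varepsilon_n\to0$ such that
$$d(u_n,S(u_n))\le\|\varepsilon_n\|,\qquad \langle Au_n,v-u_n\rangle_L+\varepsilon_n\notin-\operatorname{int}C\quad\forall v\in S(u_n).$$
The definitions for the other three problems are analogous. A problem is *well-posed* if it has a solution and every approximating sequence has a subsequence converging strongly to a solution.

We call a problem *regular* if it meets the second of these two requirements. We call a sequence $(u_n)$ in $K$ *almost fixed* if $d(u_n,S(u_n))\to0$.

We use the standard scalarization (see [10]):
$$\Lambda=\{\lambda\in Z^*:\lambda\ge0\text{ on }C,\ \lambda(e)=1\},\qquad g(z)=\max_{\lambda\in\Lambda}\lambda(z),\qquad A_\lambda u=\lambda\circ Au\in E^*.$$
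The set $\Lambda$ is nonempty, convex and weak\* compact, and it separates the points of $Z$. The function $g$ is sublinear and Lipschitz. Moreover, $z\in-C$ iff $g(z)\le0$, and $z\in-\operatorname{int}C$ iff $g(z)<0$.

We also use the minimax theorem [14] in the following form. If $f$ is affine and continuous in each variable on a product $X\times Y$ of convex sets and $X$ is compact, then $\max_X\inf_Yf=\inf_Y\max_Xf$.

**Lemma 2.2.** *The problems $(WVQ)$ and $(VQ)$ have the same approximating sequences, and so do $(WVL)$ and $(VL)$. They are the almost fixed sequences for which there are numbers $\alpha_n\ge0$, $\alpha_n\to0$, with*
$$g(\langle Aw,v-u_n\rangle_L)\ge-\alpha_n\qquad\forall v\in S(u_n).\tag{1}$$
*Here $w=u_n$ for the first pair of problems and $w=v$ for the second.*

**Proof.** An approximating sequence for any of the problems satisfies (1) with $\alpha_n=g(\varepsilon_n)$. Conversely, take $\varepsilon_n=s_ne$ with $s_n\to0$, $s_n>\alpha_n$ and $s_n\|e\|\ge d(u_n,S(u_n))$. Then $g(\langle Aw,v-u_n\rangle_L+\varepsilon_n)>0$, so this vector is not in $-C$. ∎

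The next definition is modelled on the tangent and normal cones of Clarke [5], with the set now moving together with the point.

**Definition 2.3.** Let $(u_n)$ be almost fixed. A bounded sequence $(h_n)$ in $E$ is *tangent* along $(u_n)$ if
$$\varphi(t):=\limsup_n\frac{d(u_n+th_n,S(u_n))}{t}\longrightarrow0\quad\text{as }t\downarrow0.$$
A bounded sequence $(\xi_n)$ in $E^*$ is *normal* along $(u_n)$ if there are $\beta_n\ge0$, $\beta_n\to0$, with $\langle\xi_n,v-u_n\rangle\ge-\beta_n$ for all $v\in S(u_n)$.

Since $d(\cdot,S(u_n))$ is convex and $d(u_n,S(u_n))\to0$, the function $\varphi$ is nondecreasing. Hence tangency means $\inf_{t>0}\varphi(t)=0$, and it holds in particular if $d(u_n+h_n,S(u_n))\to0$. Tangency is preserved by passing to subsequences and by multiplying by bounded nonnegative scalars. Subsequences will usually not be relabelled.

**Lemma 2.4.** *Let $(u_n)$ be almost fixed.*

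i) *If $(h_n)$ is tangent and $(\xi_n)$ is normal, then $\liminf\langle\xi_n,h_n\rangle\ge0$.*

ii) *If $(h_n)$ is bounded and not tangent, then along a subsequence there is a normal sequence with $\|\xi_n\|=1$ and $\sup_n\langle\xi_n,h_n\rangle<0$.*

iii) *Let $p_n\in S(u_n)$ with $p_n-u_n\to0$, and put*
$$D_n=\{v-p_n:\ v\in S(u_n),\ \|v-p_n\|\le1\}.\tag{2}$$
*If $(\xi_n)$ is bounded and $\beta_n:=-\inf_{y\in D_n}\langle\xi_n,y\rangle\to0$, then there is a normal sequence $(\xi_n')$ with $\xi_n'-\xi_n\to0$.*

**Proof.** i) Testing with a point of $S(u_n)$ nearest to $u_n+th_n$ gives $\liminf\langle\xi_n,h_n\rangle\ge-\varphi(t)\sup_n\|\xi_n\|$ for every $t>0$.

ii) There is $c>0$ with $\varphi(t)>2c$ for all $t>0$. Choose $n_j\uparrow\infty$ with
$$d(u_{n_j}+h_{n_j}/j,S(u_{n_j}))>2c/j,\qquad d(u_{n_j},S(u_{n_j}))<c/j.$$
By separation there are unit functionals $\xi_j$ with $\langle\xi_j,v-u_{n_j}-h_{n_j}/j\rangle\ge2c/j$ on $S(u_{n_j})$. They form a normal sequence. Taking $v$ with $\|v-u_{n_j}\|<c/j$ gives $\langle\xi_j,h_{n_j}\rangle\le-c$.

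iii) By convexity, $\langle\xi_n,v-p_n\rangle+\beta_n\|v-p_n\|\ge-\beta_n$ on $S(u_n)$. The minimax theorem gives $\zeta_n$ with $\|\zeta_n\|\le\beta_n$ and $\langle\xi_n+\zeta_n,v-p_n\rangle\ge-\beta_n$ on $S(u_n)$. Take $\xi_n'=\xi_n+\zeta_n$. ∎

**Definition 2.5.** An operator $A:E\to L(E,Z)$ is *admissible* if:

- **(A1)** it is norm continuous and bounded on bounded sets;
- **(A2)** $x_n\rightharpoonup x$, $\lambda_n\in\Lambda$ and $\limsup\langle A_{\lambda_n}x_n,x_n-x\rangle\le0$ imply $x_n\to x$;
- **(A3)** there are $c,R>0$ such that $\langle A_\lambda x,x\rangle\ge c\|x\|(1+\|A_\lambda x\|)$ for all $\lambda\in\Lambda$ and all $x\in K$ with $\|x\|\ge R$.

Condition (A2) is a vector form of Browder's condition $(S)_+$; see [4] for earlier vector forms. Condition (A3) is void when $K$ is bounded. A mapping $F:E\to E^*$ is called admissible if it is admissible for $Z=\mathbb R$, $C=[0,\infty[$, $e=1$. We say that $A$ is *monotone on $K$* if every $A_\lambda$ is. In that case, clearly, $WQ_0\subseteq WL_0$.

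The following lemma is the reason why no assumption on $\dim Z$ is needed.

**Lemma 2.6.** *If $A$ is admissible, then $\{A_\lambda u:\lambda\in\Lambda\}$ is norm compact for every $u\in E$.*

**Proof.** The set is the image of $\Lambda$ under the adjoint of $Au$, so it is weakly compact. It suffices to exclude a sequence $\eta_n=A_{\lambda_n}u\rightharpoonup\eta$ with $\|\eta_n-\eta\|>3c>0$.

Choose unit vectors $x_n$ with $\langle\eta_n-\eta,x_n\rangle\le-3c$. We may assume that $x_n\rightharpoonup x$. Then $y_n=x_n-x$ is weakly null, $\|y_n\|\le2$, and $\langle\eta_n,y_n\rangle\le-2c$ for large $n$.

By (A1) there is $s>0$ with $\|A_{\lambda_n}(u+sy_n)-\eta_n\|\le c$ for all $n$. Hence $\langle A_{\lambda_n}(u+sy_n),sy_n\rangle\le0$ for large $n$. Now (A2) gives $y_n\to0$, a contradiction. ∎

## 3. Well-posed Problems in Reflexive Spaces

Each of the following conditions is required for every almost fixed sequence $(u_n)$.

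- **(S1)** If $u_n\to u$, then $u\in S(u)$.
- **(S2)** If $u_n\rightharpoonup u$, then $(u-u_n)$ is tangent.
- **(S3)** If $\|u_n\|\to\infty$, then $(-u_n/\|u_n\|)$ is tangent.
- **(S4)** If $u_n\to u$, then $S(u)-u$ lies in the closed convex cone generated by $W-u$. Here $W$ is the set of weak limits of sequences $v_j\in S(u_{n_j})$, $n_j\uparrow\infty$.
- **(S5)** If $u_n\to u$, then $d(v,S(u_n))\to0$ for every $v\in S(u)$.

Clearly (S5) implies (S4). Condition (S2) requires neither that the weak limit be a fixed point nor that the sets $S(u_n)$ converge.

**Theorem 3.1.** *Let $(P)$ be $(WVQ)$ (resp. $(WVL)$), and consider the statements:*

i) *$S$ satisfies (S1), (S2), (S3) and (S4) (resp. (S1), (S2), (S3) and (S5));*

ii) *$(P)$ is regular for every admissible operator;*

iii) *for every admissible operator, $(P)$ is well-posed if and only if it has a solution.*

*Then i) and ii) are equivalent, and they imply iii). If $\dim Z\ge2$ and $S$ has three affinely independent fixed points, then all three statements are equivalent.*

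*Moreover, (S1)–(S4) imply that $(WVL)$ is regular for every admissible operator that is monotone on $K$.*

Some nondegeneracy is needed for iii) to imply i), since iii) is trivially true when $S$ has no fixed point. Sufficiency rests on the next two lemmas, and necessity on the proposition that follows them.

**Lemma 3.2.** *Let $(u_n)$ be approximating for $(WVQ)$ or $(WVL)$, and let $(h_n)$ be tangent. Along a subsequence, there are $w_n\in K$, $h_n'\in E$ and $\lambda_n\in\Lambda$ with*
$$w_n-u_n\to0,\qquad h_n'-h_n\to0,\qquad\liminf\langle A_{\lambda_n}w_n,h_n'\rangle\ge0.\tag{3}$$

**Proof.** Choose $n_j\uparrow\infty$ and $v_j\in S(u_{n_j})$ such that $\alpha_{n_j}\le j^{-2}$ and such that $h_j':=j(v_j-u_{n_j})$ satisfies $\|h_j'-h_{n_j}\|\le\varphi(1/j)+1/j$. Put $w_j=u_{n_j}$ for $(WVQ)$ and $w_j=v_j$ for $(WVL)$. In both cases $w_j-u_{n_j}\to0$, and (1) gives $g(\langle Aw_j,h_j'\rangle_L)\ge-1/j$. ∎

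**Lemma 3.3.** *Let $A$ be admissible and let (S1) and (S4) hold. Suppose that $(u_n)$ is approximating for $(WVQ)$ or $(WVL)$ and that $u_n\to u$. Then $u\in WQ_0$. If the sequence is approximating for $(WVL)$ and (S5) holds, then also $u\in WL_0$.*

**Proof.** By (S1), $u\in S(u)$. Choose $p_n\in S(u_n)$ with $p_n\to u$, and define $D_n$ by (2). Choose $t_n\in\,]0,1]$ with $t_n\to0$ and $(\alpha_n+\|p_n-u_n\|)/t_n\to0$.

For $y\in D_n$, apply (1) to $v=p_n+t_ny$ and divide by $t_n$. The point $w$ in (1) tends to $u$ uniformly in $y$. By continuity of $A$, there are $\beta_n\to0$ with $g(\langle Au,y\rangle_L)\ge-\beta_n$ on $D_n$. The minimax theorem gives $\lambda_n\in\Lambda$ with $\langle A_{\lambda_n}u,y\rangle\ge-\beta_n$ on $D_n$.

By Lemma 2.6 we pass to a subsequence along which $A_{\lambda_n}u\to A_\lambda u$ for some $\lambda\in\Lambda$. Let $W$ be the set in (S4) for this subsequence, and let $v_j\in S(u_{n_j})$ converge weakly to $v\in W$. For a fixed small $s>0$ we have $s(v_j-p_{n_j})\in D_{n_j}$ for all $j$. Therefore $\langle A_\lambda u,v-u\rangle\ge0$. By (S4) this inequality extends to all $v\in S(u)$, so $u\in WQ_0$.

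For the last assertion, approximate $v\in S(u)$ strongly by points $v_n\in S(u_n)$ and pass to the limit in (1). ∎

**Proposition 3.4.** *Let $(P)$ be $(WVQ)$ or $(WVL)$, and suppose that the corresponding statement i) of Theorem 3.1 is false. Then there are an admissible $F:E\to E^*$ and an approximating sequence $(u_n)$ for the scalar problem $(P)$ defined by $F$ such that one of the following holds:*

(a) *no subsequence of $(u_n)$ converges strongly to a fixed point of $S$;*

(b) *$u_n\to u$, and there is $\bar v\in S(u)$ with $\langle F\bar w,\bar v-u\rangle<0$, where $\bar w=u$ for $(WVQ)$ and $\bar w=\bar v$ for $(WVL)$.*

**Proof.** All the notions involved are invariant under equivalent renorming. By Troyanski's theorem we may assume that $E$ and $E^*$ are locally uniformly convex. The duality mapping $J:E\to E^*$ is then single-valued, continuous, monotone and of class $(S)_+$, with $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$ (see [16, Chapter 32]).

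For a scalar operator $F$, (A2) says that $\liminf\langle Fx_n,x_n-x\rangle>0$ whenever $x_n\rightharpoonup x$ and $\inf\|x_n-x\|>0$. Two consequences will be used.

- For $s>0$ and $a\in E$, the mapping $sJ(\cdot-a)+M$ is admissible if $M$ is continuous and either has relatively compact range or is monotone with bounded range.
- Finite convex combinations preserve (A2), even with variable coefficients. By the triangle inequality, they also preserve the inequality in (A3).

Note also that $(u_n)$ is approximating for $(WVQ)$ if $(Fu_n)$ is normal. If in addition $F$ is monotone, then $(u_n)$ is approximating for $(WVL)$ as well.

*Case 1: (S1) or (S4) fails, and $(P)=(WVQ)$.* Let $u_n\to u$ be a sequence violating the condition. If (S1) fails, put $\xi_n=\xi=0$.

If (S4) fails, separation gives $\xi\in E^*$ and $\bar v\in S(u)$ with $\langle\xi,\cdot-u\rangle\ge0$ on $W$ and $\langle\xi,\bar v-u\rangle<0$. With $D_n$ as in (2), reflexivity gives $\inf_{y\in D_n}\langle\xi,y\rangle\to0$. Indeed, otherwise a weak cluster point would give $v\in W$ with $\langle\xi,v-u\rangle<0$. Lemma 2.4 iii) then provides a normal sequence $\xi_n\to\xi$.

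In either situation $u_n\ne u$ for large $n$, since otherwise the condition would not be violated. So we may assume that $r_n=\|u_n-u\|$ decreases strictly. Define $k:[0,\infty[\,\to E^*$ by $k(0)=\xi$ and $k(r_n)=\xi_n-J(u_n-u)$, with $k$ affine between consecutive $r_n$ and constant beyond $r_1$. Then $k$ is continuous with compact range. The mapping
$$Fx=J(x-u)+k(\|x-u\|)$$
is admissible, $Fu_n=\xi_n$ and $Fu=\xi$. Thus (a) holds if (S1) fails, and (b) holds if (S4) fails.

*Case 2: (S1) or (S5) fails, and $(P)=(WVL)$.* Let $u_n\to u$ be a sequence violating the condition. For every $v\in E$,
$$\langle J(v-u),v-u_n\rangle\ge-\tfrac14\|u_n-u\|^2.$$
If (S1) fails, $F=J(\cdot-u)$ therefore gives (a).

If (S5) fails, we may assume that $d(\bar v,S(u_n))>r>0$ for all $n$, for some $\bar v\in S(u)$. Necessarily $\bar v\ne u$. Let $\psi:E\to[0,1]$ be continuous, with $\psi(\bar v)=1$ and $\psi(x)=0$ for $\|x-\bar v\|\ge r$. Put $F=J(\cdot-u)+\psi\eta$, where $\eta\in E^*$ is chosen so that $\langle F\bar v,\bar v-u\rangle<0$. Since $F=J(\cdot-u)$ on each $S(u_n)$, we obtain (b).

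*Case 3: (S2) fails.* By Lemma 2.4 ii) there are an almost fixed sequence $u_n\rightharpoonup u$, a normal sequence $(\xi_n)$ and $c>0$ with $\langle\xi_n,x_n\rangle\ge5c$, where $x_n=u_n-u$. In particular, no subsequence of $(u_n)$ converges strongly. We construct a monotone admissible $F$ with $Fu_n=\xi_n$, which gives (a) for both problems.

Fix $s>0$ with $s\|x_n\|^2\le c$ for all $n$. We may assume that $\xi_n-sJx_n\rightharpoonup\eta$. Put $y_n=\xi_n-sJx_n-\eta$. Both $(x_n)$ and $(y_n)$ are weakly null, so along a further subsequence
$$\langle y_n,x_n\rangle\ge3c,\qquad|\langle y_m,x_n\rangle|\le c\quad(m\ne n).$$
Put $a_m(x)=c^{-1}\langle y_m,x\rangle-2$. Since $(y_m)$ is bounded and weakly null, each point has a neighbourhood on which all but finitely many $a_m$ are nonpositive.

We use the quadratic smoothing of a maximum (compare [11]). Let $\pi(x)$ maximize
$$\sum_m\pi_ma_m(x)-\frac12\sum_m\pi_m^2$$
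over the finitely supported sequences $\pi\ge0$ with $\sum\pi_m\le1$. Locally, and for all large $N$, $\pi(x)$ is the Euclidean projection of $(a_1(x),\dots,a_N(x))$ onto $\{\pi\in\mathbb R_+^N:\sum\pi_m\le1\}$. Projections are continuous and monotone. Hence
$$Mx=\sum_m\pi_m(x)y_m$$
is continuous and monotone, and its range is bounded.

Since $a_n(x_n)\ge1$ and $a_m(x_n)\le0$ for $m\neq n$, the sequence $\pi(x_n)$ is the $n$-th unit vector. So $Mx_n=y_n$, and we can take $Fx=sJ(x-u)+\eta+M(x-u)$.

*Case 4: (S3) fails.* By Lemma 2.4 ii) there are an almost fixed sequence with $R_n=\|u_n\|\to\infty$, a normal sequence of unit functionals with errors $\beta_n$, and $c\in\,]0,1/4]$ such that $\langle\xi_n,u_n\rangle\ge4cR_n$. We may assume that $R_1\ge1$, $\beta_n\le cR_n$ and $c^2R_{n+1}\ge2R_n$. Put
$$X_n=\{x:\|x\|\le R_n,\ \langle\xi_n,x\rangle\ge3cR_n\},\qquad U_n=\{x:\|x\|<2R_n,\ \langle\xi_n,x\rangle>2cR_n\}.$$
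On $U_n$ we have $2cR_n<\|x\|<2R_n$. So the open sets $U_n$ are disjoint, and each bounded set meets only finitely many of them. Choose continuous $\psi_n:E\to[0,1]$ equal to $1$ on $X_n$ and to $0$ outside $U_n$, and put
$$H_nx=\xi_n+\frac{c}{6R_n}J(x-u_n),\qquad F=\Big(1-\sum_n\psi_n\Big)J+\sum_n\psi_nH_n.$$
On $U_n$ the second term of $H_n$ has norm at most $c/2$. Hence
$$\|H_nx\|\le2,\qquad\langle H_nx,x\rangle\ge\tfrac c2\|x\|\qquad(x\in U_n).\tag{4}$$
This gives (A3) for $F$. On each bounded set, $F$ is a convex combination of finitely many mappings satisfying (A1) and (A2). So $F$ is admissible. Since $Fu_n=\xi_n$, the sequence is approximating for $(WVQ)$.

For $(WVL)$, let $v\in S(u_n)$. Then $\langle\xi_n,v\rangle\ge3cR_n$ and $\langle H_nv,v-u_n\rangle\ge-\beta_n$. If $\|v\|\le R_n$, then $v\in X_n$ and $Fv=H_nv$. If $\|v\|>R_n$, then $\langle Jv,v-u_n\rangle\ge0$ and $v\notin U_m$ for $m<n$. Moreover, if $v\in U_m$ with $m>n$, then (4) gives
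$$\langle H_mv,v-u_n\rangle\ge c^2R_m-2R_n\ge0.$$
In all cases $\langle Fv,v-u_n\rangle\ge-\beta_n$. Thus (a) holds for both problems. ∎

**Proof of Theorem 3.1.** *Sufficiency.* Assume (S1)–(S4). Let $A$ be admissible and let $(u_n)$ be approximating for $(WVQ)$ or $(WVL)$.

Suppose that $\|u_n\|\to\infty$ along a subsequence. By (S3), Lemma 3.2 applies to $h_n=-u_n/\|u_n\|$. Then $h_n'+w_n/\|w_n\|\to0$, and (A3) gives
$$\langle A_{\lambda_n}w_n,h_n'\rangle\le(-c+o(1))(1+\|A_{\lambda_n}w_n\|),$$
contrary to (3). So $(u_n)$ is bounded, and we may assume that $u_n\rightharpoonup u\in K$.

By (S2), Lemma 3.2 applies to $h_n=u-u_n$. Together with (A1), it gives $w_n\rightharpoonup u$ and $\limsup\langle A_{\lambda_n}w_n,w_n-u\rangle\le0$. By (A2), $w_n\to u$, and hence $u_n\to u$ along this subsequence.

Lemma 3.3 now shows that i) implies ii). It also gives the last assertion of the theorem, because $WQ_0\subseteq WL_0$ for operators monotone on $K$. Clearly ii) implies iii).

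*Necessity.* Suppose that i) is false, and take $F$ and $(u_n)$ from Proposition 3.4. The operator $\langle Ax,h\rangle_L=\langle Fx,h\rangle e$ has $A_\lambda=F$ for all $\lambda$, so it violates ii).

Now let $\dim Z\ge2$, and let $S$ have three affinely independent fixed points. Since $\Lambda$ separates points, $\lambda\mapsto\lambda(z)$ is nonconstant on $\Lambda$ for $z\notin\mathbb Re$. After scaling and adding a multiple of $e$, we get $z_1\in Z$ with $\{\lambda(z_1):\lambda\in\Lambda\}=[0,1]$. For an admissible $F':E\to E^*$, put
$$\langle Ax,h\rangle_L=\langle Fx,h\rangle(e-z_1)+\langle F'x,h\rangle z_1.\tag{5}$$
The mappings $A_\lambda$ are exactly the convex combinations of $F$ and $F'$. Therefore $A$ is admissible and
$$g(\langle Ax,h\rangle_L)=\max\{\langle Fx,h\rangle,\langle F'x,h\rangle\}.$$
In particular, $(u_n)$ is approximating for the problem defined by $A$, and every solution for $F'$ is a solution for $A$.

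In case (a), take $F'=J(\cdot-p)$ with $p\in S(p)$. Then $p$ is a solution, and the problem is not well-posed.

In case (b), take a fixed point $p$ off the line through $u$ and $\bar v$. The vectors $\bar w-p$ and $\bar v-u$ are linearly independent, so there is $\eta\in E^*$ with $\langle\eta,\bar w-p\rangle>0>\langle\eta,\bar v-u\rangle$. Let $\psi:E\to[0,1]$ be continuous, with $\psi(\bar w)=1$ and $\psi(x)=0$ whenever $\langle\eta,x-p\rangle\le0$. Put $F'=J(\cdot-p)+t\psi\eta$, with $t>0$ so large that $\langle F'\bar w,\bar v-u\rangle<0$.

Then $F'p=0$ and $\langle F'x,x-p\rangle\ge0$ for all $x$, so $p$ is a solution. On the other hand, $g(\langle A\bar w,\bar v-u\rangle_L)<0$, so the limit $u$ is not a solution. Hence iii) is false. ∎

**Corollary 3.5.** *Let $K\subseteq\mathbb R^k$ be compact and convex. Then $(WVQ)$ is regular for all operators continuous on $K$ if and only if (S1) and (S4) hold. The same is true for $(WVL)$ with (S5) in place of (S4).*

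**Proof.** Conditions (S2) and (S3) are automatic. Composing a continuous operator with the projection onto $K$ gives an admissible one. ∎

Closedness of $S$ implies (S1), and lower semicontinuity implies (S5). So Corollary 3.5 contains [9, Proposition 3.5].

The next result sharpens [9, Corollary 3.6], which assumes both $Q_0=WQ_0$ and W-monotonicity. The latter means that $\langle Au-Av,u-v\rangle_L\in\operatorname{int}C$ for distinct $u,v\in K$.

**Corollary 3.6.** *Let $A$ be admissible and let (S1)–(S4) hold.*

i) *$(VQ)$ is well-posed if and only if $Q_0=WQ_0\ne\emptyset$.*

ii) *If (S5) holds, $(VL)$ is well-posed if and only if $L_0=WL_0\neq\emptyset$.*

iii) *If $A$ is W-monotone on $K$, $(VL)$ is well-posed if and only if it has a solution.*

**Proof.** By Lemma 2.2, a constant sequence at a point of $WQ_0$ is approximating for $(VQ)$. So well-posedness of $(VQ)$ forces $Q_0=WQ_0$. The converse follows from Lemma 2.2 and Theorem 3.1. The proof of ii) is the same.

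For iii), $(WVL)$ is regular by Theorem 3.1, so it suffices to show that $WL_0\subseteq L_0$. Suppose that $u,v\in S(u)$ and $\langle Av,v-u\rangle_L\in-C\setminus\{0\}$. For $w=(u+v)/2\in S(u)$, W-monotonicity gives $\langle Av-Aw,v-u\rangle_L\in\operatorname{int}C$. Hence $\langle Aw,w-u\rangle_L\in-\operatorname{int}C$, and $u\notin WL_0$. ∎

**Remark 3.7.** The mapping $S$ is weakly Mosco continuous [7] if $u_n\rightharpoonup u$ implies that $S(u_n)$ converges to $S(u)$ in the sense of Mosco. In that case, an almost fixed sequence $u_n\rightharpoonup u$ satisfies $u\in S(u)$ and $d(u,S(u_n))\to0$. So (S1), (S2) and (S5) hold. By convexity, (S3) holds whenever some bounded set meets all the values of $S$.

The following examples show that neither lower semicontinuity nor weak Mosco continuity is needed. From now on, $H$ is an infinite-dimensional Hilbert space with closed unit ball $B$, and $(e_n)$ is an orthonormal sequence in $H$.

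**Example 3.8.** Let $K=[0,2]^2$, $S(0)=K$ and $S(u)=[0,1]^2$ for $u\neq0$. Conditions (S1)–(S4) hold, while (S5) fails at $0$. So every solvable $(WVQ)$ with a continuous operator is well-posed. If $\dim Z\ge2$, some solvable $(WVL)$ with a continuous operator is not.

**Example 3.9.** Let $K=E=H$ and $S(u)=m(u)+r(u)B$. Here $m$ is nonexpansive with $m(0)=0$, and $r:H\to[r_0,r_1]$ is norm continuous with $r_0>0$. We claim that $(WVQ)$ is well-posed for every admissible operator.

Continuity in the Hausdorff metric gives (S1) and (S5). The mapping $k=I-m$ is monotone. Along an almost fixed sequence, $\|k(u_n)\|\le r(u_n)+o(1)$. Suppose that $\|h_n\|\le b$ and $\limsup\langle k(u_n),h_n\rangle\le0$. Then
$$\|k(u_n)+th_n\|^2\le r(u_n)^2+t^2b^2+o(1),$$
so $\varphi(t)\le tb^2/(2r_0)$. By monotonicity of $k$, this applies to the sequences in (S2) and (S3). Thus $(WVQ)$ is regular, and it remains to find an approximating sequence.

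We do this by penalization. Put $N(u)=u-\operatorname{Proj}_{S(u)}u=\theta(u)k(u)$, where $\theta:H\to[0,1]$ is continuous. Then $\langle N(x),x\rangle\ge0$, and $\liminf\langle N(x_n),x_n-x\rangle\ge0$ whenever $x_n\rightharpoonup x$. Fix $\lambda\in\Lambda$. For each integer $j\ge1$, the mapping $A_\lambda+jN$ is bounded, continuous and of class $(S)_+$, hence pseudomonotone in the sense of Brezis. Its variational inequality on the ball $RB$, with $R$ from (A3), therefore has a solution $u_j$ ([2], or [7, Corollary 4.2]).

By (A3), $\|u_j\|<R$, so $A_\lambda u_j=-jN(u_j)$. Hence $N(u_j)\to0$ and $\langle A_\lambda u_j,v-u_j\rangle\ge0$ for $v\in S(u_j)$. So $(u_j)$ is approximating, and the claim follows.

Weak Mosco continuity already fails for $m(u)=-u$ and $r=1$. Indeed, $d(v,S(e_n/2))\to\sqrt5/2-1>0$ for every unit vector $v$.

**Example 3.10.** Consider two players with strategies $u=(x,y)\in H\times H$ and a shared constraint.

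For the constraint $\|x\|^2+\|y\|^2\le1$, take $K=B\times B$ and
$$S(x,y)=\sqrt{1-\|y\|^2}\,B\times\sqrt{1-\|x\|^2}\,B.$$
This mapping is Hausdorff continuous but not weakly Mosco continuous. Weak lower semicontinuity of the norm gives $d(u,S(u_n))\to0$ for almost fixed $u_n\rightharpoonup u$. So (S1)–(S5) hold, and all solvable admissible weak problems are well-posed.

For the constraint $\|x+y\|\le1$, take $K=H\times H$ and $S(x,y)=(B-y)\times(B-x)$. The fixed points $u_n=(2e_n,-e_n)$ are weakly null and satisfy $d((1-t)u_n,S(u_n))\ge t$. So (S2) fails. If $\dim Z\ge2$, some solvable admissible problem is ill-posed, although $S$ is Lipschitz in the Hausdorff metric.

## 4. Well-posed Strongly Monotone Problems in Hilbert Spaces

In this section $E$ is a Hilbert space, identified with its dual. We measure the failure of (S2).

**Definition 4.1.** Let $\delta(S)$ be the infimum of the numbers $\delta\ge0$ with the following property:

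$(T_\delta)$ every almost fixed sequence with $u_n\rightharpoonup u$ and $\|u_n-u\|\to\rho>0$ has a subsequence along which there is a weakly null tangent sequence $(h_n)$ with $\limsup\|h_n-(u-u_n)\|\le\delta\rho$.

Taking $h_n=0$ shows that $\delta(S)\le1$.

For $0<q\le1$, let $\mathcal A_q$ be the class of admissible operators for which there is $L>0$ with
$$\|A_\lambda x-A_\lambda y\|\le L\|x-y\|,\qquad\langle A_\lambda x-A_\lambda y,x-y\rangle\ge qL\|x-y\|^2$$
for all $x,y\in E$ and $\lambda\in\Lambda$. If $\dim Z<\infty$, admissibility follows from these two inequalities.

**Theorem 4.2.** *Let $E$ be a Hilbert space and let (S1), (S3) and (S4) hold.*

i) *If $q>\delta(S)$, then $(WVQ)$ and $(WVL)$ are regular for every $A\in\mathcal A_q$. In particular, they are well-posed whenever they are solvable.*

ii) *If $0<q<\delta(S)$, there is an affine $A\in\mathcal A_q$ for which neither problem is regular. If $\dim Z\ge2$ and $S$ has a fixed point, $A$ can be chosen so that both problems are solvable.*

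iii) *$\delta(S)=0$ if and only if (S2) holds.*

**Proof.** i) As in the proof of Theorem 3.1, an approximating sequence is bounded. We may assume that $u_n\rightharpoonup u$ and $\|u_n-u\|\to\rho$.

Suppose that $\rho>0$, and fix $\delta\in\,]\delta(S),q[$. Apply Lemma 3.2 to the sequence $(h_n)$ given by $(T_\delta)$. Since $h_n'\rightharpoonup0$, Lemma 2.6 gives $\langle A_{\lambda_n}u,h_n'\rangle\to0$. Write $h_n'=-(w_n-u)+(h_n'+w_n-u)$. Then
$$\limsup\langle A_{\lambda_n}w_n,h_n'\rangle=\limsup\langle A_{\lambda_n}w_n-A_{\lambda_n}u,h_n'\rangle\le-qL\rho^2+L\delta\rho^2<0,$$
contrary to (3). Hence $u_n\to u$. By Lemma 3.3 and monotonicity, $u\in WQ_0\subseteq WL_0$.

ii) Fix $\delta\in\,]q,\delta(S)[$ and a sequence $(u_n)$ violating $(T_\delta)$. Put $x_n=u_n-u$. We first show that, along a subsequence, there is a normal sequence $\xi_n\rightharpoonup\xi$ such that $y_n=\xi_n-\xi$ satisfies
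$$\|y_n\|\to\rho,\qquad\langle y_n,x_n\rangle\to\gamma\rho^2,\qquad\delta<\gamma\le1.\tag{6}$$

Let $\mathcal U$ be a free ultrafilter on $\mathbb N$ and let $\widehat E$ be the corresponding ultrapower [6]. This is the Hilbert space of classes $[a_n]$ of bounded sequences, with inner product $\lim_{\mathcal U}\langle a_n,b_n\rangle$. The constant sequences form a copy of $E$, and the orthogonal projection onto it is the weak $\mathcal U$-limit.

Countably many $\mathcal U$-limits of bounded real sequences can be realized as ordinary limits along a single subsequence. A weak $\mathcal U$-limit can be included among them, since a sequence spans a separable subspace.

Let $T$ be the closed cone generated by the convex set
$$\{[v_n-u_n]:v_n\in S(u_n),\ (v_n)\text{ bounded}\},$$
which contains $0$. Put $T_0=T\cap E^\perp$ and $\hat x=[x_n]\in E^\perp$.

We claim that $d(-\hat x,T_0)>\delta\rho$. Otherwise some $[h_n]\in T_0$ satisfies $\lim_{\mathcal U}\|h_n+x_n\|\le\delta\rho$. For each $j$ there are $t_j>0$ and $v_n^j\in S(u_n)$ with
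$$\lim_{\mathcal U}\|h_n-(v_n^j-u_n)/t_j\|<1/j.$$
Along a suitable subsequence we then have $h_n\rightharpoonup0$, $\lim\|h_n+x_n\|\le\delta\rho$ and $\varphi(t_j)\le1/j$ for all $j$. So $(h_n)$ is tangent, contrary to the choice of $(u_n)$.

Write $T^+$ and $T_0^+$ for the positive dual cones. The vector $\zeta=\hat x+\operatorname{Proj}_{T_0}(-\hat x)$ belongs to $T_0^+\cap E^\perp$ and satisfies
$$\langle\zeta,\hat x\rangle=\|\zeta\|^2>\delta\rho\|\zeta\|.$$
By the bipolar theorem, $T_0^+$ is the closure of $T^++E$. Hence there is $[\xi_n]\in T^+$ whose projection $\hat y$ onto $E^\perp$ satisfies $\langle\hat y,\hat x\rangle>\delta\rho\|\hat y\|$. We scale it so that $\|\hat y\|=\rho$.

With $D_n$ as in (2), membership in $T^+$ gives $\lim_{\mathcal U}\inf_{y\in D_n}\langle\xi_n,y\rangle=0$. Passing to a subsequence and applying Lemma 2.4 iii), we obtain (6).

Next we interpolate $(x_n)$ and $(y_n)$ by a linear operator. Put $\sigma=\sqrt{1-\gamma^2}$ and fix $\varepsilon\in\,]0,1[$. If $\sigma>0$, the vectors $x_n/\rho$ and $(y_n-\gamma x_n)/(\sigma\rho)$ are weakly null, their norms tend to $1$, and their inner product tends to $0$. The Gram–Schmidt process along a sufficiently sparse subsequence gives an orthonormal system $\{a_n,b_n\}_n$ with
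$$\sum_n\big(\|x_n/\rho-a_n\|+\|y_n/\rho-\gamma a_n-\sigma b_n\|\big)<\varepsilon.$$
Define $\Omega a_n=b_n$, $\Omega b_n=-a_n$, and $\Omega=0$ on the orthogonal complement of the system. If $\sigma=0$, then $y_n-x_n\to0$; we construct only the $a_n$ and take $\Omega=0$.

In both cases $G=\gamma I+\sigma\Omega$ satisfies $\|G\|\le1$ and $\langle Gx,x\rangle=\gamma\|x\|^2$. Put
$$U=I+\sum_n\langle a_n,\cdot\rangle(x_n/\rho-a_n),\qquad V=G+\sum_n\langle a_n,\cdot\rangle(y_n/\rho-Ga_n),\qquad M=VU^{-1}.$$
Then $Mx_n=y_n$ and $\|M-G\|\le2\varepsilon/(1-\varepsilon)$. Since $\gamma>q$, for small $\varepsilon$ we have $M\ne0$ and $\langle Mx,x\rangle\ge q\|M\|\|x\|^2$ for all $x$.

The monotone mapping $Fx=\xi+M(x-u)$ satisfies $Fu_n=\xi_n$. So $(u_n)$ is approximating for both problems defined by $\langle Ax,h\rangle_L=\langle Fx,h\rangle e$, and it has no strongly convergent subsequence.

If $\dim Z\ge2$ and $p\in S(p)$, use instead the operator (5) with $F'=M(\cdot-p)$. All the $A_\lambda$ have linear part $M$, so $A\in\mathcal A_q$. The sequence $(u_n)$ remains approximating, and $p$ solves both problems.

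iii) Condition (S2) gives $(T_0)$ with $h_n=u-u_n$. If (S2) fails, Lemma 2.4 ii) gives an almost fixed sequence $u_n\rightharpoonup u$ and a normal sequence of unit vectors with $\langle\xi_n,u-u_n\rangle\le-c<0$. We may assume that $\|u_n-u\|\to\rho>0$. By Lemma 2.4 i), $(T_\delta)$ fails whenever $\delta\rho<c$. ∎

The last two examples compare $\delta(S)$ with the Lipschitz constant of a moving set.

**Example 4.3.** Let $K=E$ and $S(u)=m_1(u)+m_2(u)+K_0$. Here $K_0$ is nonempty, bounded, closed and convex, $m_1$ is Lipschitz with constant $\alpha<1$, and $m_2$ is continuous with relatively compact range. Almost fixed sequences are bounded, so (S3) holds, and so do (S1) and (S5). We show that $\delta(S)\le\alpha$.

Let $(u_n)$ be as in $(T_\delta)$, and choose $k_n\in K_0$ with $u_n-m_1(u_n)-m_2(u_n)-k_n\to0$. We may assume that $k_n\rightharpoonup k\in K_0$, that $m_1(u_n)\rightharpoonup a$, and that $m_2(u_n)$ converges strongly. The sequence $h_n=k-k_n$ is weakly null and tangent. Moreover,
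$$\limsup\|h_n-(u-u_n)\|=\limsup\|m_1(u_n)-a\|\le\limsup\|m_1(u_n)-m_1(u)\|\le\alpha\rho.$$
So solvable weak problems with $A\in\mathcal A_q$ are well-posed when $q>\alpha$. For scalar problems with $m_2=0$, this inequality is the uniqueness condition of [12]; see also [15].

**Example 4.4.** Let $K=E=H\times H$ and $S(x,y)=B\times\{sx\}$, with $s\ge0$. Conditions (S1), (S3) and (S5) hold.

Let $(x_n,y_n)\rightharpoonup(x,y)$ be almost fixed, with $\|x_n-x\|\to\tau>0$. Then $y_n-sx_n\to0$ and $\rho=\tau\sqrt{1+s^2}$. The second component of every tangent sequence tends strongly to $0$, and $(x-x_n,0)$ is tangent. Hence
$$\delta(S)=\frac{s}{\sqrt{1+s^2}}.$$
Thus every value in $[0,1[$ occurs as a threshold, and $\delta(S)$ can be smaller than $1$ however large the Lipschitz constant $s$ of the motion is.
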